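# How long does a Simple Clock Auction last?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Simple Clock Auction raises the price of every category of items in excess demand. We ask how many rounds it lasts when one player keeps a constant bid against straightforward bidders with strong substitutes valuations, and all categories have the same small increment $h$. We show that the prices stay within $O(h)$ of one of finitely many polygonal trajectories, whose velocities are values of mean-payoff games. These trajectories share their endpoint but not always their duration, and rounding decides which one is followed. The auction therefore need not have a continuous-time limit, which corrects a recent uniqueness theorem. For unit-demand opponents, predicting the number of rounds is PSPACE-complete, and it remains PSPACE-hard in the limit $h\to0$ on instances where that limit exists. For the same opponents, computing the closing price is polynomial-time equivalent to solving mean-payoff games. We end with markets on graphs, whose limit durations range from the circular chromatic number to the length of a longest cycle.

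## I. Introduction

### A. Context

Zeroual, Akian, Bechler, Chardy and Gaubert [1] study a Simple Clock Auction (SCA) in which an informed player faces straightforward bidders. Under a substitutes condition, they prove that a constant bid is optimal. They then let the increment tend to zero and describe the prices by a Filippov differential inclusion.

Their goal is the player's payoff, which depends only on *where* the prices stop. We ask *when* they stop. This is what an auctioneer needs to know when choosing the increment $h$. One expects about $\tau/h$ rounds for some constant $\tau$. We study whether this constant exists, what determines it, and how hard it is to compute.

### B. Contributions

Throughout, the player's bid is constant, the increments are equal, and the opponents satisfy the strong substitutes condition (Assumption 1).

Theorem 1 describes all the limits of the auction. The position of the price grid relative to the indifference locus defines a finite invariant, the *phase*. Each phase has one limit trajectory, made of finitely many segments, and the number of rounds is $\tau/h+O(1)$, where $\tau$ is the duration of that trajectory. The closing price is the same for all phases.

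The duration can depend on the phase. Example 1 shows this for an auction that meets all the hypotheses of [1], so the uniqueness statement [1, Theorem 10] is false. Corollary 2 recovers the convergence of the payoffs of constant bids, and gives conditions under which the trajectories converge too.

We then consider unit-demand opponents. Predicting the duration is PSPACE-complete, even if each opponent cares about at most two categories and supplies are bounded (Theorem 3). The hardness persists as $h\to0$. The closing price, in contrast, has the complexity of mean-payoff games (Proposition 4). These lie in NP ∩ coNP [8], and a quasipolynomial algorithm has been announced [17].

### C. Related work

Murota, Shioura and Yang [4] give exact round counts for ascending auctions that perform steepest descent on a Lyapunov function. There, the count is the sup-norm distance to the final price. The SCA uses only one demanded bundle per bidder, and behaves quite differently.

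Filippov solutions can be ambiguous where discontinuity surfaces meet, and the Euler scheme can then behave erratically [5], [6]. Theorem 1 determines what this scheme selects for the SCA, in every codimension. It relies on the classical link between min-max functions and mean-payoff games [7]–[9].

Our hardness proof borrows from the work of Fearnley, Ibsen-Jensen and Savani on priced timed games [10]. We use their ideas of measuring signals against a linear drift, folding them into exponentially many oscillations, and enumerating truth assignments over time. The new difficulty is that a bidder who compares two categories affects both, whereas a gate must not affect its inputs. Our memory element is the play operator of hysteresis theory [11].

The dynamics of Section V is the *scheduling by edge reversal* of Barbosa and Gafni [12], who found its rate. Its link with circular colorings is also known [13], [14]. Only its interpretation as an auction is ours.

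### D. Notation

We write $[M]=\{1,\dots,M\}$, $\|\cdot\|$ for the sup-norm, $e_j$ for the unit vectors and $\mathbf 1$ for their sum. We add a dummy category $0$, with $e_0=0$ and price $p_0=0$. For a piecewise affine function, a dot denotes the right derivative.

## II. Multidimensional clock auction

### A. Auction mechanism

There are $m_j$ items in category $j\in[M]$. The player always bids $k$, which leaves the residual supply $s=m-k\geq 0$. At price $p\in\mathbb R^M$, an opponent with valuation $v$ demands a bundle $\delta$, $0\le\delta\le m$, that maximizes $v(\delta)-\langle\delta,p\rangle$. The total demand $\mathcal D(p)$ of the opponents is single-valued outside a polyhedral complex $\mathcal T$, the indifference locus. One round maps $p$ to

$$T(p)=p+h\gamma(p),\qquad \gamma_j(p)=\begin{cases}1&\text{if }\mathcal D_j(p)>s_j,\\0&\text{otherwise.}\end{cases}$$

Nobody demands a very expensive item, so the prices stay bounded, uniformly in $h\le1$. We denote by $N(p)$ the number of rounds needed to reach a fixed point of $T$ from $p$.

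**Assumption 1.** Every facet of $\mathcal T$ is normal to some $e_j-e_i$, with $i,j\in\{0,\dots,M\}$.

This holds for strong substitutes, that is $M^\natural$-concave, valuations [2], [3]. It is stronger than ordinary substitutes when categories have several items. The continuous-time analysis of [1] also relies on it, through its Proposition 7.

### B. Walls and tests

A *wall* is a hyperplane $\{p_j=p_i+c\}$ spanned by a facet of $\mathcal T$. If $j\ne0$, it defines the *$j$-test* $(j,i,c)$, which $p$ *passes* when $p_j<p_i+c$. If $i\neq0$, it also defines the $i$-test $(i,j,-c)$.

**Definition 1.** Fix a starting price $p_{\min}$. A *discretization* is a pair $(h,p^0)$ such that $\|p^0-p_{\min}\|\le h$ and the grid $G=p^0+h\mathbb Z^M$ avoids the walls. We write $p^n=T^n(p^0)$ and $N=N(p^0)$.

The setting of [1] is $p^0=p_{\min}$. The extra freedom lets us break ties when $p_{\min}$ lies on a wall.

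**Lemma 1.**

1. If $p,q$ avoid the walls and $q$ passes every $j$-test that $p$ passes, then $\gamma_j(q)\ge\gamma_j(p)$.
2. On $G$, the map $T$ is order preserving and nonexpansive.
3. For $p,q\in G$, we have $h|N(p)-N(q)|\le2M\|p-q\|$.

*Proof.* (1) After a small perturbation, the segment from $p$ to $q$ crosses the walls one at a time. At each crossing the demand jumps by a multiple of the normal, so only walls involving $j$ affect $\mathcal D_j$. These are crossed from the failing side to the passing side. By the law of demand, $\langle p-p',\mathcal D(p)-\mathcal D(p')\rangle\le0$, such a crossing cannot decrease $\mathcal D_j$.

(2) Let $p\le q+d\mathbf 1$ with $d\in h\mathbb Z_{\ge0}$. If $p_j<q_j+d$, then $T_j(p)\le q_j+d$. If $p_j=q_j+d$, then $q_j-q_i\le p_j-p_i$ for all $i\ge0$, and (1) applies. Hence $T(p)\le T(q)+d\mathbf 1$. (The case $d=0$ is [1, Proposition 4].)

(3) Once one orbit has stopped, the other remains in a cube of side $2\|p-q\|$. Each further round adds at least $h$ to the sum of its coordinates. ∎

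### C. An auction with several durations

**Example 1.** Let $m=(1,1,1,1,2)$ and $k=\mathbf 1$, so that $s=e_5$. There is one opponent, with

$$v(\delta)=\psi(\delta_1+\dots+\delta_5)-2\delta_1\delta_2,$$

where $\psi(0)=0$ and $\psi$ has successive increments $111,110,6,5,4,3$.

This valuation is increasing. It is a sum of concave functions of the totals over the nested sets $\{1,2\}\subset[5]$, so it is $M^\natural$-concave [3, §6.3]. Every bundle is the unique demand at some positive price: prices $1/2$ or $200$ force $\delta_1,\dots,\delta_4$, and $p_5$ then selects $\delta_5$. Thus the hypotheses of [1] hold. It also follows that the demand jumps by exactly some $e_j-e_i$ across each facet, so the walls have integer constants.

Take $p^0=p_{\min}=(10.31,\,10.41,\,10.11,\,10.21,\,10.01)$, and let $1/h$ be a large integer congruent to $2$ or $4$ modulo $10$. The numbers $p^0_j/h$ have distinct nonzero fractional parts, so the grid avoids the walls. Let $q\in G$ satisfy $q_5=10.01$ and $q_5-h<q_i<q_5$ for $i\le4$. While the prices are within $h$ of each other and lie in $(6,110)$, the opponent takes the cheapest two items other than the pair $\{1,2\}$.

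- If $1/h\equiv4$, then $q_1<q_3<q_2<q_4<q_5$. The successive demands are $e_1+e_3$, $e_2+e_4$ and $2e_5$. The price reaches $q+h\mathbf 1$ in **three** rounds.
- If $1/h\equiv2$, then $q_3<q_4<q_1<q_2<q_5$. The successive demands are $e_3+e_4$, $e_1+e_5$, $e_2+e_5$ and $2e_5$. The price reaches $q+h\mathbf 1$ in **four** rounds.

The pattern repeats until the prices reach $110$. The grid point with $110<p_5<110+h$ and $p_5<p_i<p_5+h$ has demand $e_5$. It is fixed and bounds the orbit, so only $O(1)$ rounds remain. Hence $hN(q)$ tends to $3\times99.99$ or to $4\times99.99$. By Lemma 1(3), for small $h$,

$$hN<305\ \text{ if }1/h\equiv4,\qquad hN>395\ \text{ if }1/h\equiv2 .$$

Both limit trajectories are Filippov solutions, by Theorem 1 below. This contradicts [1, Theorem 10]. The step that fails is [1, Corollary 9], according to which two bundles demanded at the same price differ by at most one item in each category. Here both $e_1+e_3$ and $2e_5$ are demanded at $50\cdot\mathbf 1$.

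## III. Limits of the auction

### A. Velocities as values of games

For a test $\alpha=(j,i,c)$, let $\beta_\alpha\in(0,1)$ be the fractional part of $(p_j-p_i-c)/h$. It is the same for all $p\in G$.

A *balanced cycle* is a sequence of tests $(j_1,j_2,c_1),\dots,(j_\ell,j_1,c_\ell)$ with distinct $j_1,\dots,j_\ell\in[M]$ and $c_1+\dots+c_\ell=0$. The sum of the $\beta_\alpha$ along it is an integer between $1$ and $\ell-1$, its *winding number*.

**Definition 2.** The *phase* of a discretization is the list of the winding numbers of all balanced cycles. We denote by $\Omega$ the set of phases that occur for arbitrarily small $h$.

There are finitely many phases, so for small $h$ every phase lies in $\Omega$.

Fix $x\in\mathbb R^M$. The *slack* of a test $(j,i,c)$ at $x$ is $|x_j-x_i-c|$, and the test is *tight* if its slack is zero. Let $\mu(x)\in(0,\infty]$ be the least nonzero slack. Let $U(x)$ be the open set of prices lying strictly on the same side as $x$ of every wall that does not contain $x$.

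By Lemma 1(1), for each $j$ there is a family $\mathcal S_j(x)$ of sets of tight $j$-tests with the following property: for $p\in U(x)$ off the walls, $\gamma_j(p)=1$ exactly when $p$ passes all the tests of some $S\in\mathcal S_j(x)$.

**Definition 3.** The *local game* at $x$ has states $0,\dots,M$. At a state $j\ne0$, Max either stays at $j$ with reward $0$, or selects some $S\in\mathcal S_j(x)$. In the second case, Min either stays at $j$ with reward $1$, or picks $\alpha=(j,i,c)\in S$ and moves to $i$ with reward $\beta_\alpha$. State $0$ is absorbing, with reward $0$.

The dynamic programming operator of this game is given by $F_0(y)=y_0$ and

$$F_j(y)=\max\Big(y_j,\ \max_{S\in\mathcal S_j(x)}\min\big(y_j+1,\ \min_{\alpha=(j,i,c)\in S}(y_i+\beta_\alpha)\big)\Big).$$

It is order preserving and commutes with the addition of constants, so it is nonexpansive.

By the Ehrenfeucht–Mycielski theorem [7], each state $j$ has a mean-payoff value $\chi_j(x)$, and both players have optimal positional strategies. Thus $\chi_j(x)$ is the max-min, over positional strategies, of the mean reward of the cycle in which the play ends.

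**Lemma 2.** The vector $\chi(x)$ depends on the discretization only through its phase. Its entries are fractions in $[0,1]$ with denominator at most $M$. Whether $\chi(x)=0$ does not depend on the phase. Moreover,

$$T(p)=x+hF\big((p-x)/h\big)\ \text{ on }G\cap U(x),\qquad\|F^n(0)-n\chi(x)\|\le M. \tag{1}$$

*Proof.* A simple cycle of the game is either a loop with reward $0$ or $1$, or a cycle of tight tests. A cycle of tight tests is balanced, and its total reward is its winding number, which is positive. This proves the first three claims.

Let $y=(p-x)/h$. For a tight test $\alpha=(j,i,c)$ we have $y_j-y_i\in\beta_\alpha+\mathbb Z$. Hence $y_i+\beta_\alpha\ge y_j+1$ if $p$ passes it, and $y_i+\beta_\alpha\le y_j$ otherwise. This gives the formula for $T$.

The last bound is the usual finite-horizon estimate [8]. Indeed, $F^n(0)$ is the value of the game in $n$ turns, and a play splits into cycles and at most $M$ other moves. Under an optimal positional strategy of Max (resp. Min), all cycles reachable from $j$ have mean at least (resp. at most) $\chi_j(x)$. ∎

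Let $\Delta(x)\in(0,\infty]$ be the time at which the ray $x+t\chi(x)$ leaves $U(x)$.

**Lemma 3.** If $h<\mu(x)/(2M+2)$, then for all $q\in G$ and $nh\le\Delta(x)$,

$$\|T^n(q)-x-nh\chi(x)\|\le\|q-x\|+7M^3h .$$

*Proof.* Take $q'=x+hy\in G$ with $\|y\|\le1/2$. By (1), the point $x+hF^n(y)$ is within $(M+\frac12)h$ of $x+nh\chi(x)$.

Along the ray, the slack of a non-tight test either does not decrease, or decreases at rate at least $M^{-2}$. It is therefore at least $(2M+2)h$ up to time $\Delta(x)-(2M+2)M^2h$. Until then, $x+hF^n(y)$ lies in $U(x)$, and so equals $T^n(q')$ by induction.

At most $(2M+2)M^2+1$ rounds remain, and each adds at most $h$ to the error. Finally, $\|T^n(q)-T^n(q')\|\le\|q-x\|+h/2$. ∎

Letting $h\to0$ shows that, for a phase in $\Omega$, the vector $\chi(x)$ does not depend on the choice of the families $\mathcal S_j(x)$.

### B. Limit trajectories

Fix $\omega\in\Omega$. Set $t_0=0$, $x_0=p_{\min}$, and define

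$$t_{r+1}=t_r+\Delta(x_r),\qquad\rho(t)=x_r+(t-t_r)\chi(x_r)\ \text{ on }[t_r,t_{r+1}],\qquad x_{r+1}=\rho(t_{r+1}).$$

The construction stops at step $R$ if $\Delta(x_R)=\infty$. We apply Lemma 3 on each segment, losing $2h$ each time to the rounding of times. If $h<\min_{l\le r}\mu(x_l)/(2M+2)$, this gives

$$\|p^{\lfloor t/h\rfloor}-\rho(t)\|\le10M^3(r+1)h\qquad\text{for }t\le t_{r+1}. \tag{2}$$

So $\rho$ is the limit of the auctions of phase $\omega$ on $[0,t^*)$, where $t^*=\sup_rt_r$. It remains to exclude an accumulation of breakpoints. The next lemma says that a collision never slows down the slowest price involved.

**Lemma 4.** Let $0<t<t^*$. Let $J\subseteq\{0,\dots,M\}$ be a nonempty set that no test tight at $\rho(t)$ joins to its complement. Then

$$\min_{j\in J}\dot\rho_j(t)\ge\min_{j\in J}\dot\rho_j(t-).$$

*Proof.* Choose $\eta>0$ such that $\rho$ is affine on $[t-\eta,t]$ and on $[t,t+\eta]$, with values in $U(\rho(t))$. Put $n=\lfloor t/h\rfloor$ and $d=\lfloor\eta/h\rfloor$. For small $h$, rounds $n-d$ to $n+d$ are governed by the operator $F$ at $\rho(t)$.

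The $J$-coordinates of $F$ depend only on the $J$-coordinates of its argument. Since $F^d$ is order preserving and commutes with the addition of constants,

$$\min_{j\in J}\big(p_j^{n+d}-p_j^n\big)\ge\min_{j\in J}\big(p_j^n-p_j^{n-d}\big).$$

Now let $h\to0$. ∎

### C. Main result on the duration

**Theorem 1.** Let Assumption 1 hold and let $\omega\in\Omega$.

1. The construction stops at a finite step $R$. The resulting trajectory $\rho^\omega$ is constant after time $\tau^\omega=t_R$. It satisfies $\dot\rho^\omega=\chi(\rho^\omega)$ and is a Filippov solution of $\dot p=\gamma(p)$.
2. Every discretization of phase $\omega$ with $h<\min_{r\le R}\mu(x_r)/(2M+2)$ satisfies
$$\sup_n\|p^n-\rho^\omega(nh)\|\le10M^3(R+1)h,\qquad\Big|N-\frac{\tau^\omega}h\Big|\le21M^5(R+1).$$
3. The closing price $P=\rho^\omega(\tau^\omega)$ is the least $x\ge p_{\min}$ with $\chi(x)=0$. It does not depend on $\omega$.

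*Proof.* (1) By (2), $\rho$ is bounded. On a segment of finite length we have $\chi\ne0$, so $\sum_j\rho_j$ grows at rate at least $1/M$. Suppose that the construction never stops. Then $t^*<\infty$, and $\rho(t)$ tends to some $x^*$ as $t\uparrow t^*$.

Put $z=\rho-x^*$, with $z_0=0$. For $t$ near $t^*$, a test tight at $\rho(t)$ is also tight at $x^*$, so it joins two indices with equal $z(t)$. Lemma 4 thus applies to every level set of $j\mapsto z_j(t)$.

Let $I\subseteq\{0,\dots,M\}$ be a nonempty set such that, near $t^*$, we have $z_j<z_i$ whenever $j\in I$ and $i\notin I$. Initially $I$ contains all indices. Let $f=\max_{j\in I}z_j$, and let $A(t)\subseteq I$ be the set of maximizers. It is a level set.

The left slope of $f$ at $t$ is the least left slope in $A(t)$. By Lemma 4, *every* right slope in $A(t)$ is at least as large. Hence $f$ is convex near $t^*$. It has finitely many possible slopes, so it is affine on some interval $(t',t^*)$.

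On this interval, the right slopes in $A(t)$ are both at least and at most the slope of $f$. An index that enters $A(t)$ therefore never leaves it, and $A(t)$ is eventually a constant set $A$. The functions $z_j$, $j\in A$, are affine near $t^*$, and we can repeat the argument with $I\setminus A$.

It follows that $\rho$ is affine near $t^*$. But at each $t_r$ it meets a wall on which it did not lie just before, and a line does this at most once per wall. This contradiction shows that $R$ is finite. Boundedness then forces $\chi(x_R)=0$.

Lemma 3 at $x=\rho(t)$, with $h\to0$, gives $\dot\rho(t)=\chi(\rho(t))$ for all $t$. This vector is a limit of averages of values of $\gamma$ at points arbitrarily close to $\rho(t)$, which is Filippov's condition.

(2) The first bound is (2). Write it as $Eh$, with $E=10M^3(R+1)$. After round $\lceil\tau^\omega/h\rceil$ the prices stay within $Eh$ of $P$, so at most $2ME$ rounds remain. Conversely, suppose $Nh<\tau^\omega$. Then $p^N$ is within $Eh$ of both $\rho(Nh)$ and $P$. Summing coordinates gives $(\tau^\omega-Nh)/M\le2MEh$.

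(3) Let $x\ge p_{\min}$ satisfy $\chi(x)=0$, and take $q\in G$ with $q\ge p^0$ and $\|q-x\|\le2h$. By Lemma 3, the orbit of $q$ stays within $O(h)$ of $x$. It dominates the orbit of $p^0$, so $P\le x$. By Lemma 2, the set $\{\chi=0\}$ is the same for all phases. ∎

**Corollary 2.** Under Assumption 1, the payoff of the constant bid $k$ converges as $h\to0$, and $hN$ has finitely many limit points. The trajectory and $hN$ converge in each of the following cases:

1. $M\le2$;
2. near every price, each $\mathcal D_j$ varies by at most one unit.

*Proof.* The payoff is affine in the closing price, so the first claims follow from Theorem 1. If $M\le2$, all balanced cycles have length $2$ and winding number $1$, so there is only one phase.

In case (2), the Euclidean argument of [1] does prove that the Filippov solution is unique. Consider two solutions $\rho,\rho'$ leaving the same point. Near this point, each $\gamma_j$ is either constant or equal to $\mathcal D_j-s_j$. The coordinates of the first kind agree. Hence, almost everywhere,

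$$\langle\rho-\rho',\dot\rho-\dot\rho'\rangle=\langle\rho-\rho',d-d'\rangle,$$

where $d$ and $d'$ are convex combinations of demands at $\rho$ and $\rho'$. This is nonpositive by the law of demand, so $\rho=\rho'$. ∎

An opponent is *unit-demand* if they value a bundle at its best item. The next example shows that case (1) is sharp.

**Example 2.** Let $M=3$, $s=(1,2,3)$ and $p_{\min}=\mathbf 1$. Each opponent is unit-demand and values two categories at $2$. Three opponents want the pair $\{2,3\}$, two want $\{1,2\}$, and one wants $\{1,3\}$.

Below price $2$, category $1$ rises when $p_1<p_2$, category $2$ rises when $p_2<p_3$, and category $3$ rises when it is the cheapest. So Min chooses between the cycle $(2,3)$, of mean $1/2$, and the cycle $(1,2,3)$, of mean $1/3$ or $2/3$ according to the phase. The duration is $3$ or $2$.

## IV. Complexity of the duration

In this section, the opponents are unit-demand and listed one by one. Prices are positive, and all numbers are rationals written in binary.

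### A. Circuits of signals

A *signal* is a continuous function on $\mathbb R_{\ge0}$ with finitely many affine pieces, whose slopes lie in $\{0,\frac16,\frac13,\frac12\}$.

Let $f\le g$ be signals and let $\kappa\in\{2,3,6\}$, with $f$ constant if $\kappa\neq3$. The *latch* $z=L_\kappa(f,g)$ is the signal defined by $z(0)=f(0)$ and

$$\dot z=\min\big(\bar g,\max(1/\kappa,\bar f)\big). \tag{3}$$

Here $\bar f=\dot f$ if $z=f$, and $\bar f=-\infty$ otherwise. Likewise, $\bar g=\dot g$ if $z=g$, and $\bar g=+\infty$ otherwise. Thus $f\le z\le g$. On an interval where $f$ and $g$ are affine, $z$ moves with slope $1/\kappa$ until a bound constrains it, and then follows that bound.

A *circuit* is a finite sequence of gates $\min$, $\max$ or $L_\kappa$. Each of the two inputs of a gate is an integer constant, or an earlier output plus an integer. We only consider circuits whose outputs are eventually constant. Each comes with an integer $B$ such that all its constants and signals lie in $[1-B,B-1]$.

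**Lemma 5.** From a circuit one can build, in polynomial time, an auction with one group of categories per gate, such that for every $\omega\in\Omega$ each price in a group equals $B$ plus the output of its gate. Every opponent is interested in at most two categories, and $m_j=33$ for all $j$.

*Proof.* By inserting copy gates $\max(z,z(0))$, we may assume that each output is used at most twice. Each group has a *logic* category $a$ and an *output* category $b$. A latch has $\kappa-1$ *helper* categories in addition. All of them start at $B$ plus the initial output of the gate.

A *link* from $j$ to $i$ with constant $c$ is an opponent who values $j$ at $4B+c$ and $i$ at $4B$. At prices in $(0,2B)$, this opponent demands $j$ if $p_j<p_i+c$, and we then say that $j$ *wins* the link. A link to an input $z+c$ is a link, with constant $c$, to the output category of $z$. A link to a constant input $c$ is an opponent who values only $j$, at $B+c$. Links inside a group have constant $0$.

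- For $\min$ and $\max$, give $a$ one link to each input. Put $\theta=2$ and $\theta=1$, respectively.
- For $L_\kappa(f,g)$, link $a$ and the helpers pairwise, forming a clique. Give $a$ also $\kappa-1$ links to $f$ and $\kappa$ links to $g$. Put $\theta=2\kappa-1$.
- In every group, join $a$ and $b$ by $17$ identical *heavy* links.

Set $s_a=16+\theta$, $s_b=16$, and $s_j=\kappa-2$ for the helpers. Take $m_j=33$ and $k=m-s$.

Each of $a$ and $b$ has at most $16$ links besides the heavy ones. Hence $b$ rises exactly when it wins the heavy links, *whatever the later gates do*. The category $a$ rises exactly when it wins the heavy links and at least $\theta$ others. For a latch, the latter means winning against $g$, and against either $f$ or all the helpers. A helper rises exactly when it wins all its links.

We argue by induction on the gates. Suppose that the earlier groups follow their outputs at all times, and that the current group does so up to time $t$. Consider the local game at $\rho^\omega(t)$. A play that leaves the group through a tight input $f$ never returns, and is worth $\dot f(t)$. Staying in place helps neither player. From $b$ the only move is to $a$, and the cycle $(a,b)$ has mean $1/2$, which is at least the slope of any input.

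In a $\min$ gate, Min therefore picks the tight input of least slope. In a $\max$ gate, Max picks the tight input of greatest slope. In both cases the value is the slope of the output.

In a latch, Max has at most two choices at $a$.

- If Max selects the helpers, Min moves freely in the group. Every cycle in the clique has reward at least $1$. Listing the clique by decreasing fractional part of $p^0_j/h$ gives a cycle of length $\kappa$ and reward exactly $1$. So every state of the group is worth $\min(\bar g,1/\kappa)$.
- If $f$ is tight, Max may select it instead. Every state of the group is then worth $\min(\bar g,\dot f)$, because a cycle among the helpers has mean at least $1/(\kappa-1)\ge\dot f$.

The better choice gives (3). By Theorem 1(1), the group follows its output slightly beyond $t$. By continuity, it does so forever. ∎

### B. Main result on complexity

**Theorem 3.** Consider auctions with a constant bid, equal increments and unit-demand opponents.

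1. Given a discretization and an integer $L$, deciding whether $N\le L$ is PSPACE-complete.
2. Deciding whether $\lim_{h\to0}hN\le L$ is PSPACE-hard, on instances where this limit exists.

Both hardness results hold when each opponent is interested in at most two categories and each category has $33$ items.

*Proof.* Simulating the auction takes polynomial space. For hardness, consider a quantified Boolean formula $Q_1X_1\cdots Q_nX_n\,\Phi$, in which negations apply only to variables.

*Reduced signals.* Let $H=6\cdot2^n$ and $u=t/6$. For $u\le H$, the latches $L_6(0,H)$, $L_3(0,2H)$ and $L_2(0,3H)$ equal $u$, $2u$ and $3u$. Afterwards they are constant. On $[0,H]$ we describe each signal by its *reduced* form, obtained by subtracting $2u$. The reduced signals $-u$, $0$ and $u$ are thus available.

We can apply $\min$, $\max$ and integer shifts to them. By computing each resulting signal together with its opposite, we can also take opposites and absolute values. In reduced form, a latch $L_3$ stays constant as long as its value lies between its bounds.

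*Waves.* Let $d_{\pi,c}(u)$ be the distance from $u$ to $c+\pi\mathbb Z$. On $[0,H]$, the function $d_{H,c}$ is a minimum of three functions $|u-c'|$. Moreover,

$$d_{\pi,c}=\big|d_{2\pi,\,c-\pi/2}-\pi/2\big|.$$

So $O(n)$ gates compute $d_{\pi,c}$ for any integer $c$ and any $\pi\in\{6,12,\dots,H\}$.

Divide $[0,H]$ into the *slots* $[6\nu,6\nu+6]$, for $0\le\nu<2^n$. The *core* of slot $\nu$ is $[6\nu+1,6\nu+5]$. Let $\ell_i=6\cdot2^{n-i}$, let "clip" denote truncation to $[-1,1]$, and set

$$\xi_i=\operatorname{clip}\big(d_{2\ell_i,\,\ell_i/2}-\ell_i/2\big),\qquad\sigma=\operatorname{clip}(d_{6,3}-1).$$

On the core of slot $\nu$, the signal $\xi_i$ equals $-1$ or $1$ according as the $i$-th most significant of the $n$ binary digits of $\nu$ is $0$ or $1$. The signal $\sigma$ equals $1$ outside the cores and $-1$ at their centers.

*Quantifiers.* Let $1$ stand for true and $-1$ for false. Let $q_n$ be $\Phi$ evaluated on the signals $\pm\xi_i$, with $\min$ for conjunction and $\max$ for disjunction. For $i=n,\dots,1$, define

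$$\zeta_i=\max(\sigma,\xi_i),\qquad y_i=L_3\big(\min(q_i,-\zeta_i),\ \max(q_i,\zeta_i)\big).$$

Put $q_{i-1}=\max(y_i,q_i)$ if $Q_i=\exists$, and $q_{i-1}=\min(y_i,q_i)$ if $Q_i=\forall$. All these reduced signals lie in $[-1,1]$.

We claim that on the core of a slot whose last $n-i$ digits are $1$, the signal $q_i$ is the truth value of $Q_{i+1}X_{i+1}\cdots Q_nX_n\Phi$, with $X_1,\dots,X_i$ given by the first $i$ digits. This is clear for $i=n$.

Assume the claim for $i$. Consider two slots $\nu'=w01\cdots1$ and $\nu=w11\cdots1$, where the word $w$ has $i-1$ digits. At the center of $\nu'$ we have $\zeta_i=-1$, so both bounds of the latch equal $q_i$, and $y_i=q_i$. For the rest of that core, $q_i$ is constant and lies between the bounds, so $y_i$ does not move. From there to the end of the core of $\nu$ we have $\zeta_i=1$, so the bounds are $\pm1$ and $y_i$ still does not move.

On the core of $\nu$, the signals $y_i$ and $q_i$ are thus the truth values for $X_i=0$ and $X_i=1$. This proves the claim for $i-1$. In particular, on the last core, $q_0$ is the truth value of the whole formula.

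*Timer.* Let $f$ be the signal with reduced form

$$\max\big(-1,\ \min(q_0,\ 1-|u-H+3|)\big).$$

This reduced form is identically $-1$ if the formula is false. Otherwise it reaches $1$ in the last core. Add a final gate $L_3(f,2H+7)$, whose upper bound is an unreduced constant. At time $t=6H$, its output is $2H+1$ if the formula is true, and $2H-1$ if it is false.

After time $6H$, the signal $f$ stays at $2H-1$. Each $y_i$ rises to its upper bound $2H+1$ by time $6H+6$, and from then on only the timer moves. The timer rises with slope $1/3$ until it reaches $2H+7$. By Lemma 5, applied with $B=O(H)$, every phase has

$$\tau^\omega=\begin{cases}6H+18&\text{if the formula is true,}\\6H+24&\text{if it is false.}\end{cases}$$

Together with Theorem 1, this proves (2).

*Choice of the increment.* Two lines with distinct slopes in $\{0,\frac16,\frac13,\frac12\}$ and intercepts in $6^{-l}\mathbb Z$ meet at a time in $6^{-l}\mathbb Z$. A latch starts a new line only at time $0$ or at a breakpoint of an input. By induction, the output of the $l$-th gate has its intercepts and breakpoints in $6^{-l}\mathbb Z$.

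The walls have integer constants. So if there are $Z$ gates, every $t_r$ lies in $6^{-Z}\mathbb Z$. It follows that $R\le6^Z(6H+24)$ and $\mu(x_r)\ge6^{-Z-1}$.

Take $1/h$ to be an integer and $p^0_j=p_{\min,j}+jh/(M+1)$. This is a discretization whose phase does not depend on $h$. Theorem 1(2) provides a value of $1/h$, with polynomially many digits, for which $|hN-\tau^\omega|<1$. The formula is then true exactly when $N\le(6H+21)/h$. ∎

By Lemma 1(3), the two cases remain separated for any starting price within $1/(2M)$ of $p_{\min}$.

### C. Comparison with the closing price

Consider a system of $n$ inequalities

$$y_j\ge\operatorname{op}_j(y_i+c,\ y_{i'}+c'), \tag{4}$$

one for each unknown. Here $\operatorname{op}_j\in\{\min,\max\}$, the indices and constants depend on $j$, and the constants are integers of absolute value at most $C$.

The least solution in $(\mathbb Z_{\ge0}\cup\{\infty\})^n$ is the vector of minimal credits of an energy game. Its finite entries are at most $nC$. Computing it, or only deciding which entries are finite, is polynomial-time equivalent to solving mean-payoff games [15], [16].

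**Proposition 4.** For unit-demand opponents, computing the closing price $p^N$ of a discretization is polynomial-time Turing equivalent to solving mean-payoff games.

*Proof.* By Lemma 1(2), $p^N$ is the least fixed point of $T$ in $G$ above $p^0$. Write $p=p^0+hy$, with $y_0=0$. A given opponent demands $j$ exactly when $y_j$ is below a threshold $\min_{i\ne j}(y_i+c_i)$, for suitable integers $c_i$. So $j$ does not rise exactly when $y_j$ is at least the $(s_j+1)$-th largest of these thresholds, if there are that many. A sorting network expresses these conditions as a system (4) of polynomial size.

Conversely, take a system (4), and replace each right-hand side by its minimum with $K=nC+(n+1)(C+1)$. We claim that an entry of the original least solution is finite exactly when the corresponding entry of the new one is at most $nC$.

One direction holds because the new least solution is below the original one. For the other, note that some open interval of length $C+1$ between $nC$ and $K$ contains no entry of the new solution. Replacing the entries above this interval by $\infty$ gives a solution of the original system.

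Now wire the $\min$ and $\max$ groups of Lemma 5 according to the new system, this time allowing cycles. Take $B$ large, $h=1$ and $p^0=(B+\frac14)\mathbf 1$. Lower the constants of the input links by $\frac12$, and let $b$ win the heavy links when $p_b<p_a-\frac12$.

A grid point in $(0,2B)^M$ is then fixed exactly when $y_b\ge y_a\ge\operatorname{op}(\text{inputs})$ in every group. The closing price therefore gives the least solution of the new system. ∎

## V. Application to markets on a graph

Let $\mathcal G$ be a connected simple graph on $[M]$ that contains a cycle. Think of its vertices as regions. Each edge is a unit-demand opponent who values a license in either of its two regions at $2$. Region $j$ offers $\deg(j)$ licenses, the player bids for one license everywhere, and $p_{\min}=\mathbf 1$. Below price $2$, a price rises exactly when it is lower than all the neighboring prices.

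For an orientation of $\mathcal G$ and a cycle $C$ traversed in a given direction, let $C^+$ be the set of edges traversed forward. Goddyn, Tarsi and Zhang [14] proved that the circular chromatic number $\chi_c(\mathcal G)$ is the minimum, over acyclic orientations, of $\max_C|C|/|C^+|$.

**Proposition 5.** In this market, the least limit duration is $\chi_c(\mathcal G)$, and the greatest is the length of a longest cycle of $\mathcal G$.

*Proof.* Orient each edge toward the endpoint at which $p^0_j/h$ has the larger fractional part. Every acyclic orientation arises in this way, for every $h$. The winding number of a cycle $C$ is $|C^+|$.

In the local game at $\lambda\mathbf 1$, for $1\le\lambda<2$, Min walks freely on $\mathcal G$. Going back and forth along an edge has mean $1/2$, which is no better than following a cycle in its better direction. So all prices move from $1$ to $2$ at speed $\min_C|C^+|/|C|$, the rate found in [12]. Hence $\tau^\omega=\max_C|C|/|C^+|$, and the least value of this quantity is $\chi_c(\mathcal G)$.

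For the greatest value, note that $|C^+|\ge1$ always. Equality holds if the fractional parts decrease along $C$, and we may arrange this for a longest cycle. ∎

For an even number $M$ of regions on a ring, the same auction may thus last about $2/h$ or about $M/h$ rounds. This gap is optimal up to a factor of two, since every auction satisfies $\|P-p_{\min}\|\le\tau^\omega\le M\|P-p_{\min}\|$.

The effect does not require the starting price to vary with $h$. Fix a starting price $p$ close to $\mathbf 1$, with rationally independent coordinates. By Kronecker's theorem, every order of the fractional parts occurs as $h\to0$. By Lemma 1(3), the lower and upper limits of $hN$ are then within $2M\|p-\mathbf 1\|$ of the two values in Proposition 5.

## VI. Conclusion

With a constant bid, equal increments and strong substitutes, the SCA has one limit closing price and finitely many limit durations. The differential inclusion does not in general determine the velocity of the prices, but a mean-payoff game does once the phase is known. For unit-demand opponents, predicting when the auction stops is PSPACE-complete, while predicting where it stops is equivalent to solving mean-payoff games.

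Our proofs use the nonexpansiveness of $T$, which we obtained from equal increments and strong substitutes. We do not know whether the set of limit durations remains finite for unequal increments or for ordinary substitutes.
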